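# Learnability of Patterns with Regular Types Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a typed pattern, every variable ranges over a prescribed language, called its type. Geilke and Zilles proved that finitely many recursive types give a class that is learnable in the limit from positive data, provided that no type contains the empty word. We show that this sufficient condition cannot be improved to a decidable characterization. Over every finite alphabet with at least two letters, it is undecidable whether the patterns over a given finite set of regular types are learnable. This holds even if $\{\epsilon,a\}$ is the only type containing the empty word.

We also determine the exact degree of the problem. It is $\Pi^0_1$-complete if variables may not be repeated. It is $\Pi^0_3$-complete if each variable may occur up to $k$ times, for any fixed $k\ge2$, or arbitrarily often. The latter result needs only eight types.

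## 1 Introduction

Pattern languages were introduced by Angluin [3] and are a standard test case for Gold's model of learning from positive data [8]. A pattern is a string of terminals and variables, and its language is obtained by substituting words for the variables. Shinohara [23] admitted the empty word as a substitute. Wright [25] and Koshiba [16] restricted the substitutions, which leads to *typed* patterns. Geilke and Zilles [7] placed these variants in the framework of relational patterns, where types are the unary relations.

Two results of [7] describe learnability in that framework.

(a) Finitely many recursive relations give a learnable class if no type contains the empty word [7, Theorem 6].

(b) Without this hypothesis, learnability can fail [7, Theorem 5].

The hypothesis in (a) is not necessary. For instance, patterns without repeated variables over the single type $\Sigma^*$ are learnable [23]. Geilke and Zilles point out the lack of general criteria for the learnability of typed patterns, and they argue that types should be kept simple. One would therefore like to read off from finite automata for the types whether the resulting class is learnable. We show that this is impossible. For every finite alphabet with at least two letters, our contributions are the following.

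(1) For regular types and patterns without repeated variables, learnability is $\Pi^0_1$-complete. It is nevertheless decidable whether the language of a single given pattern has a telltale in such a class.

(2) For regular types and at most $k$ occurrences per variable, where $2\le k\le\infty$, learnability is $\Pi^0_3$-complete. Eight types suffice, and non-learnability is witnessed by patterns in which just one variable occurs twice.

(3) In both lower bounds, the only type containing the empty word is $\{\epsilon,a\}$. Deleting one word from one type thus makes every instance learnable, by (a).

Earlier negative results on learning patterns concern particular classes. These include the erasing pattern languages over two to four letters [21], those with at most four occurrences per variable over two letters [6], and the binary erasing classes for the reversal and equal-length relations [18, 19]. Nowotka and Wiedenhöft [20] proved that equivalence of erasing patterns with regular constraints is undecidable. That problem compares two given patterns, whereas a reduction to learnability must control every pattern that can be formed from the given types.

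Learnability itself has been studied as a decision problem in other settings. It is $\Sigma^0_4$-complete for uniformly enumerable families [5], where the input is an arbitrary program. For automatic families it is a first-order property and hence decidable, *cf.* [12]. To our knowledge, its decidability has not been settled before for typed patterns with regular types.

## 2 Learning typed pattern languages

Fix a finite alphabet $\Sigma$ containing distinct letters $a$ and $b$, and let $\epsilon$ be the empty word. A *type* is a non-empty language over $\Sigma$. It is *erasing* if it contains $\epsilon$.

Let $R$ be a finite set of types. A *pattern* over $R$ is a string of terminals from $\Sigma$ and variables, each variable having exactly one type from $R$. A *substitution* $\theta$ for a pattern $p$ assigns to each variable a word of its type, called its *value*. The language $L(p)$ consists of all resulting words $\theta(p)$. We admit the empty pattern. This adds at most the language $\{\epsilon\}$ to a class and does not affect learnability.

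**Definition 1** *For $k\in\{1,2,\ldots,\infty\}$, let $\mathcal L^k_R$ be the class of languages of patterns over $R$ in which each variable occurs at most $k$ times.*

Thus $\mathcal L^1_R$ is the class $\mathcal L_{\Sigma,R}$ of [7] for a set $R$ of unary relations, and $\mathcal L^\infty_R$ is the class of typed pattern languages over $R$.

A *text* for $L$ is an infinite sequence that lists exactly the words of $L$. A class is *learnable* if some algorithm, reading any text for any language $L$ in the class, outputs hypotheses that converge to a single description of $L$ [8].

A *telltale* of $L$ in a class $\mathcal L$ is a finite set $T\subseteq L$ such that no $L'\in\mathcal L$ satisfies $T\subseteq L'\subsetneq L$. If $L$ is the union of an ascending chain of proper subsets from $\mathcal L$, then $L$ has no telltale.

**Theorem 2 (Angluin [4])** *Every member of a learnable class has a telltale. A uniformly decidable family of non-empty languages is learnable if a telltale of each member can be enumerated uniformly from its index.*

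Let $\mathrm{LEARN}_k$ be the following problem: given finite automata for the types in $R$, decide whether $\mathcal L^k_R$ is learnable. Completeness refers to many-one reductions. For the arithmetical hierarchy, see [24].

**Theorem 3** *Let $\Sigma$ be finite with $|\Sigma|\ge2$.*

1. *$\mathrm{LEARN}_1$ is $\Pi^0_1$-complete.*
2. *For $2\le k\le\infty$, $\mathrm{LEARN}_k$ is $\Pi^0_3$-complete, even for $|R|=8$.*

*Both statements remain true for inputs whose only erasing type is $\{\epsilon,a\}$.*

Section 3 proves the upper bounds. Section 4 prepares the two reductions, which follow in Sections 5 and 6.

## 3 Upper bounds

For typed patterns, the mere existence of telltales implies learnability. The argument is the one known for classes of M-finite thickness [22].

**Lemma 4** *Let $R$ be a finite set of recursive types and $1\le k\le\infty$. Then $\mathcal L^k_R$ is learnable iff each of its members has a telltale. Moreover, $\mathrm{LEARN}_k\in\Pi^0_3$.*

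*Proof.* Let $T_n(p)$ be the set of words in $L(p)$ whose length exceeds the minimum by at most $n$. If $L(p)$ has a telltale, then $T_n(p)$ is one for all large $n$.

Suppose $T_n(p)\subseteq L(q)\subsetneq L(p)$. For each word of $T_n(p)$, fix a substitution for $q$ that generates it. Delete from $q$ the variables that all these substitutions erase. The resulting pattern $q'$ satisfies $T_n(p)\subseteq L(q')\subseteq L(q)$, and $|q'|$ is at most the total length of the words in $T_n(p)$.

Whether $T_n(p)$ is a telltale therefore depends on a computable finite list of inclusions between recursive languages. So it can be decided with an oracle for the halting problem.

If all members have telltales, the least suitable $n$ can be computed in the limit from $p$. Enumerating $T_n(p)$ for each of the finitely many guesses $n$ yields a telltale, and Theorem 2 applies. The converse is part of Theorem 2. Finally, the condition "for all $p$ there is an $n$ such that $T_n(p)$ is a telltale" is $\Pi^0_3$. □

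Without repeated variables we can do better, using three known results.

- Every infinite sequence of strings over a finite alphabet has an infinite subsequence that is ascending in the scattered-subword order [10].
- Every set of strings that is downward closed in this order is a finite union of finite products of sets of the forms $\{\epsilon,t\}$ and $\{t_1,\ldots,t_j\}^*$, where $t$ and the $t_i$ are letters, see [1].
- Given a nondeterministic finite automaton with transition costs $0$ and $1$, it is decidable whether the minimum cost of accepting a word is bounded over all accepted words [9].

The last result, Hashiguchi's limitedness theorem, was applied to semigroups of regular languages in [2].

**Theorem 5** *Given a finite set $R$ of regular types and a pattern $p$ without repeated variables, it is decidable whether $L(p)$ has a telltale in $\mathcal L^1_R$. Consequently, $\mathrm{LEARN}_1\in\Pi^0_1$.*

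*Proof.* All languages in $\mathcal L^1_R$ are effectively regular. By the proof of Lemma 4, the existence of a telltale is thus semi-decidable. We show the same for its non-existence.

Write patterns as strings over the finite alphabet $\Sigma\cup R$. A *scheme* is an expression
$$F=P_0G_1^*P_1\cdots G_r^*P_r,$$
where the $P_i$ are patterns and the $G_i$ are strings of erasing types. Let $F(m)$ be the pattern obtained by replacing each star with the exponent $m$. The languages $L(F(m))$ form an ascending chain whose union is the regular language $L(F)$.

We claim that $L(p)$ has no telltale iff some scheme satisfies
$$L(F)=L(p)\quad\text{and}\quad L(F(m))\ne L(F)\text{ for all }m.\tag{1}$$
Such a scheme clearly excludes a telltale.

Conversely, choose patterns $q_n$ with $T_n(p)\subseteq L(q_n)\subsetneq L(p)$. The number of terminals and non-erasing types in $q_n$ is at most the minimum word length in $L(p)$. After passing to a subsequence,
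$$q_n=\gamma_{n,0}s_1\gamma_{n,1}\cdots s_l\gamma_{n,l}$$
with fixed symbols $s_i$ and strings $\gamma_{n,i}$ of erasing types. By [10], we may also assume that each sequence $(\gamma_{n,i})_n$ is ascending.

The downward closure of such a sequence is a finite union of products as above. One of these products contains infinitely many terms of the sequence, so it equals the whole closure. In this product, replace $\{\epsilon,t\}$ by $t$ and $\{t_1,\ldots,t_j\}^*$ by $(t_1\cdots t_j)^*$. Joining the results with the $s_i$ gives a scheme $F$.

Each $q_n$ arises from some $F(m)$ by deleting erasing types, and each $F(m)$ arises in the same way from some $q_n$. Such deletions cannot enlarge a language. This proves (1).

It remains to decide (1) for a given scheme. The first condition is an equality of regular languages. For the second, take the natural automaton for $L(F)$ and charge $1$ for the first letter of each non-empty factor from some $L(G_i)$. Words of $L(F(m))$ have cost at most $rm$, and words of cost at most $m$ belong to $L(F(m))$. The second condition therefore says that the cost is unbounded, which is decidable.

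The statement about $\mathrm{LEARN}_1$ now follows from Lemma 4. □

## 4 Encoding types over two letters

Both reductions use the erasing type $E=\{\epsilon,a\}$, non-erasing types $N_1,\ldots,N_r$, and one more non-erasing type $Z\supseteq N_r$. We write $Z'$ for $N_r$.

Let $M\ge r+4$ be sufficiently large. A *block* is a word $ab^na$ with $n>M$. A *token* is the regular language of all blocks with a prescribed residue of $n$ modulo $M$. Differently named tokens have different residues. For $1\le j\le r$, we reserve a token $d_j$ and put
$$\sigma_j=\{ab\,a^j\,a,\ ab\,b^j\,a\},\qquad D_j=d_j\cup\sigma_j .$$
The words in the sets $\sigma_j$ are *signatures*. Blocks, signatures and the single letter $a$ are *pieces*.

Every type will be given by a regular expression over tokens, signatures and $a$. We regard each value as factored into pieces according to that expression. In both reductions, the set of shortest words of $N_j$ is $\sigma_j$ or $\sigma_j\sigma_j$, and $Z$ has the same shortest words as $Z'$.

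The *skeleton* of a pattern is obtained by deleting the variables of type $E$ and forgetting the distinction between $Z$ and $Z'$.

**Lemma 6** *If $L(q)\subseteq L(p)$ and $L(q)$ contains all shortest words of $L(p)$, then $p$ and $q$ have the same skeleton, up to renaming of variables.*

*Proof.* The two languages have the same shortest words. These are generated by erasing the $E$-variables and choosing signatures for the other variables.

Consider the positions at which these words do not all agree. Each signature from $\sigma_j$ contributes one maximal interval of such positions, of length $j$. The intervals thus reveal the location and index of every signature. They also reveal the variable occurrences, since signatures are paired from left to right when the type has shortest words $\sigma_j\sigma_j$. Two occurrences belong to the same variable iff their contents agree in every shortest word. All remaining positions hold terminals. □

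Once $p$ is fixed, we call a block $ab^na$ *long* if $n>|p|$. Using long blocks as stand-ins for variables is a familiar device, *cf.* [13].

**Lemma 7** *Let $p$ and $q$ have the same skeleton, and let $\theta(p)=\theta'(q)=w$. Every long block that is a piece of a value of $\theta$ is, at the same position of $w$, a piece of a value of $\theta'$.*

*Proof.* All pieces begin and end with $a$. Hence a maximal run of $b$'s in $\theta'(q)$ either lies in a single piece or consists of terminals of $q$. The run in a long block is too long to consist of terminals or to lie in a signature. □

## 5 Patterns without repeated variables

We reduce from the modified Post correspondence problem. An instance consists of pairs $(\alpha_1,\beta_1),\ldots,(\alpha_n,\beta_n)$ of non-empty words. A solution is a possibly empty sequence $i_1,\ldots,i_m\in\{2,\ldots,n\}$ with
$$\alpha_1\alpha_{i_1}\cdots\alpha_{i_m}=\beta_1\beta_{i_1}\cdots\beta_{i_m}.$$
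Solvability is $\Sigma^0_1$-complete [11]. (If the first pair is to be reusable, list it twice.)

Our types store a state in the position at which a separator is cut. This idea comes from work on finite substitutions [14]. A different undecidable problem about products of regular languages is treated in [15].

Take a token for every letter of the instance, and further tokens $\mathsf 0,\mathsf s,\mathsf e$. Define morphisms on the letters of the instance by
$$\lambda(c)=\mathsf{00}c,\qquad \mu(c)=\mathsf0c\mathsf0,\qquad \rho(c)=c\mathsf{00}.$$
For every word $v$, we have $\lambda(v)\mathsf{00}=\mathsf0\mu(v)\mathsf0=\mathsf{00}\rho(v)$. With $r=n+1$, let $R$ consist of $E$ and
$$
\begin{aligned}
N_1&=\mathsf s\lambda(\alpha_1)\ \cup\ \big(\mathsf{s0}\mu(\beta_1)\cup D_1\big)(\mathsf{00})^*,\\
N_i&=\lambda(\alpha_i)\ \cup\ \big(\mu(\beta_i)\cup\rho(\alpha_i)\cup D_i\big)(\mathsf{00})^*\qquad(2\le i\le n),\\
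Z'&=\mathsf e\cup\mathsf{0e}\cup D_r,\\
Z&=(Z'\cup\mathsf{00e})\,a^*.
\end{aligned}
$$

**Lemma 8** *If the instance has a solution, then $\mathcal L^1_R$ is not learnable.*

*Proof.* Let $i_1,\ldots,i_m$ be a solution, let $v$ be the common word, and put $P=N_1N_{i_1}\cdots N_{i_m}$. We show $P\,\mathsf{00e}\subseteq PZ'$. Take a word of $P\,\mathsf{00e}$, factored according to this product.

If every factor from $P$ comes from the first alternative of its type, then the word lies in
$$\mathsf s\lambda(v)\mathsf{00e}=\mathsf{s0}\mu(v)\mathsf{0e}\subseteq PZ'.$$
Otherwise, consider the last factor that comes from the second alternative. It is followed by a word in $\lambda(v')\mathsf{00e}=\mathsf{00}\rho(v')\mathsf e$, where $v'$ is the product of the remaining $\alpha_{i_j}$. Append $\mathsf{00}$ to that factor, use the $\rho$-words in the subsequent types, and use $\mathsf e$ in $Z'$.

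It follows that $PZ=PZ'a^*=\bigcup_j PZ'E^j$. For fixed $j$, the words of $PZ'E^j$ end in boundedly many $a$'s, so $PZ'E^j\ne PZ$. Hence $PZ$ has no telltale. □

**Lemma 9** *If the instance has no solution, then $\mathcal L^1_R$ is learnable.*

*Proof.* Given $p$, let $T$ consist of the shortest words of $L(p)$ and the following words, all formed with long blocks.

1. One word in which the $E$-variables are erased and the variables of types $N_1$, $N_i$ ($2\le i\le n$), $Z'$ and $Z$ receive values from $\mathsf s\lambda(\alpha_1)$, $\lambda(\alpha_i)$, $\mathsf e$ and $\mathsf{00e}$, respectively.
2. For each assignment to the $E$-variables, one word in which the variables of type $N_j$ receive a $d_j$-block and those of type $Z$ receive a $d_r$-block.

Let $T\subseteq L(q)\subseteq L(p)$. By Lemma 6, $p$ and $q$ have the same skeleton.

*First, every variable $z$ of type $Z$ in $p$ has type $Z$ in $q$.* Suppose that $z$ has type $Z'$ in $q$, and let $\theta'(q)$ be the word from item 1. By Lemma 7, the terminals of $q$ lie outside the long blocks. They therefore occupy exactly the positions of the terminals of $p$, and all values of $\theta'$ consist of long blocks. In particular, no $D_j$ is used. Counting the $\mathsf s$- and $\mathsf e$-blocks shows that each $N_1$-variable begins, and each $Z$- or $Z'$-variable ends, at the same position in both parses.

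In the skeleton, take $z$ together with the maximal string of variables directly before it that have types $N_{i_1},\ldots,N_{i_m}$ with $2\le i_j\le n$. If an $N_1$-variable precedes this string, include it too. Both ends of the resulting stretch have the same position in the two parses. So under $\theta'$ it generates a word in
$$\lambda(\alpha_{i_1}\cdots\alpha_{i_m})\mathsf{00e}\quad\text{or}\quad\mathsf s\lambda(\alpha_1\alpha_{i_1}\cdots\alpha_{i_m})\mathsf{00e}.$$

Here every maximal string of $\mathsf 0$'s has length two. Thus the factors $(\mathsf{00})^*$ are unused, and a value ending in $j$ zeros is followed by a value beginning with $2-j$ zeros. The word $\theta'(z)\in\mathsf e\cup\mathsf{0e}$ does not begin with two zeros. Going backwards, no value in the stretch begins with two zeros or belongs to $\mathsf s\lambda(\alpha_1)$.

The stretch must therefore start with a value in $\mathsf{s0}\mu(\beta_1)$ and continue with values in $\mu(\beta_{i_1}),\ldots,\mu(\beta_{i_m}),\mathsf{0e}$. Deleting the zeros yields a solution, a contradiction.

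*Second, $L(p)\subseteq L(q)$.* Let $\theta$ be a substitution for $p$, and let $\theta'(q)$ be the word from item 2 for the same assignment to the $E$-variables. The terminals of $q$ use up all $b$'s outside the long blocks, and every word of a non-erasing type contains a $b$. Hence each variable of the skeleton receives exactly one long block, namely its own.

By the definition of the types, its value is this block, followed by further $a$'s only if its type in $q$ is $Z$. For each such variable $x$, replace the block by $\theta(x)$. This respects the types of $q$, by the first step and because $Za^*=Z$. The resulting substitution generates $\theta(p)$.

So $T$ is a telltale, and Lemma 4 applies. □

Together with Theorem 5, this proves the first part of Theorem 3.

## 6 Patterns with repeated variables

We use nondeterministic counter machines [17]. A machine has $\kappa$ counters, which are non-negative and initially zero. An instruction $\tau$ specifies a source state, a target state, zero or non-zero tests, and changes $\delta_j(\tau)\in\{-1,0,1\}$ for $1\le j\le\kappa$.

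We require that every instruction increments the last counter. The initial state is not halting, and the only instruction entering it is a loop $\iota$. Consider the property

$(*)$ for every $n$, only finitely many halting runs use $\iota$ exactly $n$ times.

This property is $\Pi^0_3$-hard. Indeed, every $\Pi^0_3$ statement can be effectively written as "all sets $S_n$ are finite", for a uniformly enumerable sequence $(S_n)$ [24]. Let the machine count to some $n$ using $\iota$, guess a number $y$ in a second loop, and then run a deterministic procedure that halts iff $y\in S_n$. It has exactly $|S_n|$ halting runs with $n$ uses of $\iota$.

Take a token for every instruction, and further tokens $\mathsf s,\mathsf c,\mathsf e,\mathsf f,\mathsf g,\mathsf h,\#$. Let $\Theta$ be the union of the instruction tokens, and let $\Gamma=\Theta\cup\#\cup\mathsf g\cup\mathsf e$.

**Definition 10** *A* transcript *of length $t$ is a word in*
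$$\mathsf c\,a^M\mathsf g\,a^M\,\zeta_1\cdots\zeta_t\,\mathsf e,\qquad \zeta_i=\tau_i\,a^{M+n_{i,1}}\#\cdots a^{M+n_{i,\kappa}}\#,$$
*with $n_{i,j}\ge0$, such that the following hold, where $n_{0,j}=0$.*

1. *The instructions $\tau_1,\ldots,\tau_t$ lead from the initial state to a halting state.*
2. *The numbers $n_{i-1,j}$ pass the tests of $\tau_i$.*
3. *$n_{1,j}=\delta_j(\tau_1)$ for all $j$.*

*It is* correct *if $n_{i,j}-n_{i-1,j}=\delta_j(\tau_i)$ for all $i,j$. The factors $a^{M+n_{i,j}}$ are its* fields.

The set $C$ of all transcripts is regular. The correct transcripts describe exactly the halting runs, and their last field has length $M+t$.

Let $\mathit{Err}$ be the regular union of the languages
$$a^i\,\#(a^*\#)^{\kappa-j}\,\tau\,(a^*\#)^{j-1}\,a^{i'}$$
over all $\tau$, $j$ and $i,i'\ge0$ with $ii'=0$ and $i'-i\ne\delta_j(\tau)$. The middle part of such a word leads from the $j$th field of one step to the $j$th field of the next.

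With $r=6$, define
$$
\begin{aligned}
U=N_1&=D_1\cup a^Ma^*, & W&=AUBU,\\
A=N_2&=D_2\cup\mathsf f\cup\mathsf c(a^*\Gamma)^*, & H&=\big(a\cup\mathsf h\cup\#(a\cup\Gamma)^*\big)a^*,\\
B=N_3&=D_3\cup\mathsf g\cup\#\mathsf e\cup\mathit{Err}, & I&=\iota\,(a^*\#)^\kappa,\\
Y=N_4&=KK, & K&=D_4\cup I\cup HW,\\
S=N_5&=\big(K\cup\Theta(a\cup\Gamma)^*W\big)^*D_5,\quad & V&=\textstyle\bigcup_{u\in\sigma_1}u\,\mathsf g\,u\,\mathsf h,\\
Z'=N_6&=(D_6\cup\mathsf s)a^*\cup\mathsf sC\cup\mathsf{sc}V, & Z&=(Z'\cup\mathsf{sf}V)\,a^*.
\end{aligned}
$$
Let $R=\{E,U,A,B,Y,S,Z',Z\}$. Automata for these types can be computed from the machine, and their shortest words are as required in Section 4. Note that $KS\subseteq S$, $Ha^*=H$ and $\sigma_1=\{abaa,abba\}$.

Informally, $Z$ generates a transcript followed by a tail of $a$'s, while $Z'$ needs $E$-variables to produce the tail. Suitable variables to the right of a $Z'$-variable can take over both transcript and tail. They can do so if the transcript is incorrect, if the tail is longer than the last field, or if $\iota$ is used often. Property $(*)$ says that only finitely many cases remain. Detecting incorrect computations with repeated variables goes back to [13]. The words in $V$ ensure that no unintended arrangement of variables can compensate for replacing $Z$ by $Z'$.

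The *head* of a value is its first piece other than $a$. The possible heads are as follows.

| Language | Heads |
|---|---|
| $U$ | $D_1$, or none |
| $A$ | $D_2,\ \mathsf f,\ \mathsf c$ |
| $B$ | $D_3,\ \mathsf g,\ \#$ |
| $K$, $Y$ | $D_4,\ \iota,\ \mathsf h,\ \#$ as the first piece, or $D_2,\ \mathsf f,\ \mathsf c$ after at least one $a$ |
| $S$ | as for $K$, or $\Theta,\ D_5$ as the first piece |
| $Z'$, $Z$ | $D_6,\ \mathsf s$ |

**Lemma 11** *If $(*)$ fails, then $\mathcal L^2_R$ is not learnable.*

*Proof.* Suppose that infinitely many halting runs use $\iota$ exactly $n$ times. Let
$$p=z\,v\,y\,v'\,y\,x_1\cdots x_{n+2},$$
where $z,v,y,v'$ have types $Z,A,U,B$, the variables $x_1,\ldots,x_{n+1}$ have type $Y$, and $x_{n+2}$ has type $S$. Obtain $q_m$ by giving $z$ the type $Z'$ and inserting $m$ distinct $E$-variables after it. Then $L(q_m)\subseteq L(q_{m+1})\subseteq L(p)$.

Every word $\theta(p)$ lies in some $L(q_m)$. This is clear if $\theta(z)\in Z'a^*$. Otherwise $\theta(z)\in\mathsf{sf}u\mathsf gu\mathsf ha^*$ for some $u\in\sigma_1$. Give the $\mathsf s$-block to $z$, the $\mathsf f$-block to $v$, the word $u$ to $y$ and the $\mathsf g$-block to $v'$. The rest of $\theta(p)$ lies in
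$$\mathsf ha^*WK^{2n+2}S\subseteq K^{2n+3}S\subseteq Y^{n+1}S.$$

It remains to show $L(q_m)\ne L(p)$. Choose a correct transcript $\omega$ of length $t>m$ with $n$ uses of $\iota$, and take a word
$$w\in L(p)\ \cap\ \mathsf s\,\omega\,a^{m+1}\,d_2d_1d_3d_1\,d_4^{2n+2}d_5 .$$
All runs of $b$'s in $w$ are longer than $M$, so $w$ has only one factorization into pieces.

Suppose $\theta'(q_m)=w$. Then $\theta'(z)$ is the $\mathsf s$-block, alone or followed by $\omega$. In the latter case $\theta'(v)$ would begin with the piece $a$, which is impossible. So $\theta'(z)$ is the $\mathsf s$-block, the $E$-variables are erased, and $\theta'(v)$ is a prefix of $\omega$ ending with a block. It follows that $\theta'(y)\in a^Ma^*$ and that one of three cases applies.

- *$\theta'(v')\in\mathit{Err}$.* The first $y$ and the leading $a$'s of $\theta'(v')$ fill a field. The trailing $a$'s and the second $y$ lie in the corresponding field of the next step. They fill it, because no word of $K$ begins with pieces $a^+\#$. This contradicts the correctness of $\omega$.
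- *$\theta'(v')\in\#\mathsf e$.* Then $\theta'(y)=a^{M+t}$, which does not fit into the tail $a^{m+1}$.
- *$\theta'(v')\in\mathsf g$.* Then $\theta'(y)=a^M$, and $2n+2$ words of $K$ must follow, starting at $\zeta_1$. A word of $K$ that begins with an instruction belongs to $I$. But $\tau_{n+1}\ne\iota$.

Hence $L(p)$ is the union of an ascending chain of proper subsets from $\mathcal L^2_R$ and has no telltale. □

**Lemma 12** *If $(*)$ holds, then $\mathcal L^\infty_R$ is learnable.*

*Proof.* Fix a pattern $p$. By Lemma 4, it suffices to construct a telltale of $L(p)$.

*Step 1: three kinds of words.* Call the words in $(D_6\cup\mathsf s)a^*$ *plain*. Call a word in $\mathsf s\,\omega a^j$ *hard* if $\omega$ is a correct transcript of length $t$ with fewer than $2|p|$ uses of $\iota$, and $j\le M+t$. The *shape* of a word is obtained by replacing each block with the name of its token. By $(*)$, hard words have only finitely many shapes.

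All other words of $Z$ are *easy*. Every easy word consists of an $\mathsf s$-block followed by $\xi_1\xi_2\xi_3\xi_2\xi_4$, where $\xi_1\in A$, $\xi_2\in U$, $\xi_3\in B$, and
$$\text{(i)}\ \ \xi_4\in H\qquad\text{or}\qquad\text{(ii)}\ \ \xi_4\in I^{2|p|}\,\Theta\,(a\cup\Gamma)^*.$$
To see this, distinguish four cases.

- For a word in $\mathsf s(\mathsf c\cup\mathsf f)Va^*$, take $\xi_2\in\sigma_1$ and $\xi_3\in\mathsf g$. This gives (i).
- If the transcript is incorrect, pick two fields witnessing this. Let $\xi_2$ be the shorter one, placed at the start of the first field and at the end of the second. Then $\xi_3\in\mathit{Err}$, and $\xi_4$ starts with $\#$. This gives (i).
- If the tail is longer than the last field, let $\xi_2$ be that field and take $\xi_3\in\#\mathsf e$. Then $\xi_4\in a^+$, which gives (i).
- If $\iota$ is used at least $2|p|$ times, take $\xi_1\in\mathsf c$, $\xi_2=a^M$ and $\xi_3\in\mathsf g$. This gives (ii).

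*Step 2: the telltale.* A *test substitution* for $p$ uses pairwise distinct long blocks and assigns

- $\epsilon$ or $a$ to each $E$-variable;
- a block from $d_1$, $d_2$, $d_3$ or $d_5$ to each variable of type $U$, $A$, $B$ or $S$, respectively;
- two $d_4$-blocks to each $Y$-variable;
- to each variable $z$ of type $Z$ or $Z'$, either a $d_6$-block, or a hard word of its type, or a *probe*.

A probe is a word of $\mathsf{sf}V$ if $z$ has type $Z$, and a word of $\mathsf{sc}V$ if $z$ has type $Z'$. We write $u_z\in\sigma_1$ for the signature in it.

Up to the choice of blocks, there are finitely many test substitutions. Fix one of each kind. Let $T$ consist of the words they generate and the shortest words of $L(p)$.

Let $T\subseteq L(q)\subseteq L(p)$. By Lemma 6, $p$ and $q$ have the same skeleton. Given a substitution $\theta$ for $p$, we must show $\theta(p)\in L(q)$.

Among the fixed test substitutions, choose $\theta_0$ as follows. It agrees with $\theta$ on the $E$-variables. It gives $z$ a $d_6$-block if $\theta(z)$ is plain, a word of the same shape if $\theta(z)$ is hard, and a probe if $\theta(z)$ is easy. The signatures $u_z$ will be chosen in Step 4. Let $w=\theta_0(p)=\theta'(q)$. We use Lemma 7 throughout.

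*Step 3: how a probe can be parsed.* Every word of $Z$ begins with a piece from $D_6\cup\mathsf s$ and contains no other such piece. Only $Z$ and $Z'$ use these pieces. Counting the long blocks from $d_6\cup\mathsf s$ shows that each occurrence of a $Z$- or $Z'$-variable starts at the same position under $\theta_0$ and $\theta'$.

Let $z$ have the probe $\bar s\,\bar c\,u\,\bar g\,u\,\bar h$, where barred letters denote blocks, $\bar c\in\mathsf c\cup\mathsf f$ and $u=u_z$. By the definition of $Z$, either $\theta'(z)$ is the whole probe followed by zero or more $a$'s, or $\theta'(z)=\bar s$. In the second case we say that $z$ *splits*.

If $z$ splits, then each of its occurrences in the skeleton starts a string
$$z\ v\ \pi\ v'\ \pi'\ x_1\tag{2}$$
with the following properties.

- The variable $v$ has type $A$ and $\theta'(v)=\bar c$.
- The variable $v'$ has type $B$ and $\theta'(v')=\bar g$.
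- The variable $x_1$ has type $Y$ or $S$, and $\theta'(x_1)$ begins with $\bar h$.
- Each of $\pi,\pi'$ is either one $U$-variable with value $u$, or a string of terminals with as many $b$'s as $u$.

Indeed, the value containing $\bar c$ begins with this piece, so it has type $A$. It cannot extend into $u$. The only pieces that fit inside $u$ are $a$ and $u$, and the only value beginning with the piece $u$ is $u$ itself. Hence $\bar g$ is the head of the value containing it, and this value is $\bar g\in B$. In the same way, $\bar h$ is the head of a value, which has type $Y$ or $S$ and begins with $\bar h$. Finally, values of non-erasing types have length at least four, with equality only for $\sigma_1\subseteq U$. This gives the claim about $\pi$ and $\pi'$.

*Step 4: choosing the signatures.* Call a probed variable *eligible* if each of its occurrences in the skeleton is directly followed by four variables of types $A,U,B,U$. The $U$-variables in these positions are its *guards*.

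Let $z$ be probed but not eligible. If some occurrence does not start a string with the syntactic form of (2), then $z$ cannot split. Otherwise some $\pi$ or $\pi'$ is a string of terminals. Choose $u_z\in\{abaa,abba\}$ with a different number of $b$'s than that string. Again, $z$ cannot split.

Next, join two eligible variables by an edge if they share a guard. In every connected component with more than one vertex, choose the $u_z$ so that they are not all equal. Make the remaining choices arbitrarily. All these choices depend only on the skeleton and on which variables are probed.

We claim that the guards of a splitting variable $z$ occur only in guard positions of $z$. Outside the long blocks, the $b$'s of $w$ come from terminals of $p$ and from signatures in probes. Under $\theta'$, the latter are generated by non-splitting probed variables and by guard positions of splitting ones. The terminals of $q$ must use all the remaining $b$'s. So a variable with a value in $\sigma_1$ can occur only in guard positions of splitting variables.

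Consequently, every neighbour $z'$ of $z$ splits and has $u_{z'}=u_z$. This propagates through the component of $z$, which must therefore be $\{z\}$. The claim follows.

*Step 5: the window of a splitting variable.* Consider an occurrence $z\,v\,y\,v'\,y'\,x_1$ of (2). In $w$, the probe is followed by
$$\theta_0(v),\ \theta_0(y),\ \theta_0(v'),\ \theta_0(y'),\ \theta_0(x_1),$$
possibly with pieces $a$ before and between them.

The value $\theta'(x_1)$ consists of a word in $\bar h\,a^*AUBU$ and a remainder in $K$ or $S$. Comparing heads shows that the factors from $A,U,B,U$ are $\theta_0(v),\theta_0(y),\theta_0(v'),\theta_0(y')$. In particular, neither $U$-factor can consist of $a$'s only, since the next factor would then be a word of $B$, $K$ or $S$ with head in $d_1$.

Whenever $x_j$ has type $Y$, write $\theta_0(x_j)=\eta_j\eta_j'$ with blocks $\eta_j,\eta'_j\in d_4$. If $x_1$ has type $Y$, the second $K$-factor of $\theta'(x_1)$ has head $\eta_1$ and thus equals $\eta_1$. Then $\eta_1'$ begins the value of the next symbol $x_2$ of the skeleton, which must be a variable of type $Y$ or $S$. If it has type $Y$, then $\theta'(x_2)=\eta_1'\eta_2$, and the argument repeats.

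We eventually reach a variable $x_{l+1}$ of type $S$, with $0\le l<|p|$. Call $z\,v\,y\,v'\,y'\,x_1\cdots x_{l+1}$ a *window* of $z$. The $E$-variables of $q$ inside it are erased by $\theta'$. Since $KS\subseteq S$, we have
$$\theta'(x_1\cdots x_{l+1})=\bar h\,\varphi\qquad\text{with }\varphi\in a^*WS.\tag{3}$$

The blocks $\bar c,\bar g,\bar h$ occur in $w$ only in copies of the probe of $z$. Hence $v$, $v'$ and $x_1$ occur only in their respective positions of windows of $z$. Similarly, $\eta_j'$ occurs only where $\theta_0$ substitutes $x_j$. By induction, $x_{j+1}$ occurs only in windows of $z$, directly after $x_j$. In particular, two windows with the same last variable have the same $x_1,\ldots,x_{l+1}$ and the same $\varphi$.

*Step 6: replacing the probes.* Regard the long blocks of $w$ as placeholders, distinct from everything inserted below. For each probed $z$, we modify $\theta'$ so that every copy of its probe becomes $\theta(z)$ and the rest of the word is unchanged.

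If $z$ does not split, replace the probe in $\theta'(z)$ by $\theta(z)$. This is allowed if $z$ has type $Z$ in $q$, since $Za^*=Z$. If $z$ has type $Z'$ in $q$, then $\theta'(z)$ is exactly a probe from $\mathsf{sc}V$. In that case $z$ also has type $Z'$ in $p$, so $\theta(z)\in Z'$.

If $z$ splits, factor $\theta(z)$ as in Step 1. Give its $\mathsf s$-block to $z$. In every window of $z$, give $\xi_1$ to $v$, give $\xi_2$ to $y$ and $y'$, and give $\xi_3$ to $v'$. Then treat $\xi_4$ as follows.

- In case (i), replace the initial $\bar h$ of $\theta'(x_1)$ by $\xi_4$. This respects the type because $Ha^*W\subseteq K$.
- In case (ii), give the first $2l$ of the $I$-factors of $\xi_4$ to $x_1,\ldots,x_l$, two each. Give the rest of $\xi_4$, followed by $\varphi$, to $x_{l+1}$. By (3), this value lies in $K^*\,\Theta(a\cup\Gamma)^*WS\subseteq S$.

By Steps 4 and 5, these assignments are consistent across the windows of $z$, and they change no variable that occurs outside these windows.

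*Step 7: replacing the other placeholders.* In all values, make the following replacements simultaneously.

- If $\theta_0(x)$ is a single block, replace this block by $\theta(x)$.
- If $x$ has type $Y$, replace its two blocks by the two $K$-factors of $\theta(x)$.
- If $\theta_0(z)$ is hard, replace its blocks by the corresponding blocks of $\theta(z)$.

Every type is closed under exchanging blocks of the same token. By the defining expressions, every type is also closed under replacing a block from $d_1,\ldots,d_6$ with a word from $U$, $A$, $B$, $K$, $S$ or $(D_6\cup\mathsf s)a^*$, respectively. The result is therefore a substitution for $q$, and it generates $\theta(p)$.

Thus $L(q)=L(p)$, and $T$ is a telltale. □

Subclasses of learnable classes are learnable, and $\mathcal L^2_R\subseteq\mathcal L^k_R\subseteq\mathcal L^\infty_R$ for $2\le k\le\infty$. By Lemmas 11 and 12, $\mathcal L^k_R$ is therefore learnable iff $(*)$ holds. Together with Lemma 4, this completes the proof of Theorem 3.

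**Corollary 13** *Consider finite sets $R$ of regular types whose only erasing type is $\{\epsilon,a\}$.*

1. *For each $k$, every recursively enumerable sufficient condition for the learnability of $\mathcal L^k_R$ misses infinitely many learnable instances.*
2. *No computable function of the automata for $R$ bounds, for every non-learnable $\mathcal L^1_R$, the length of a shortest pattern without a telltale in that class.*

*Proof.* If the first statement failed, the learnable instances would be recursively enumerable. If the second failed, Lemma 4 and Theorem 5 would give an algorithm for $\mathrm{LEARN}_1$ on these inputs. Both contradict Theorem 3. □

## 7 Conclusion

Over finitely many recursive non-erasing types, pattern languages are always learnable. We have shown that admitting the single erasing type $\{\epsilon,a\}$ makes learnability undecidable, even for regular types over two letters. Without repeated variables, a failure of learnability has a finite certificate, although no computable function bounds its size. With repeated variables the problem is $\Pi^0_3$-complete, so the condition that every language has a telltale cannot be replaced by one that is lower in the arithmetical hierarchy.

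Our reductions use several non-erasing types, and the first one uses a number of types that depends on the instance. We do not know whether learnability is decidable when all variables share one regular type.

## References

1. P.A. Abdulla, A. Collomb-Annichini, A. Bouajjani, and B. Jonsson. Using forward reachability analysis for verification of lossy channel systems. *Form. Methods Syst. Des.*, 25:39–65, 2004.
2. S. Afonin and E. Khazova. Membership and finiteness problems for rational sets of regular languages. In *DLT*, 2005.
3. D. Angluin. Finding patterns common to a set of strings. *J. Comput. Syst. Sci.*, 21:46–62, 1980.
4. D. Angluin. Inductive inference of formal languages from positive data. *Inform. Control*, 45:117–135, 1980.
5. A.A. Beros. Learning theory in the arithmetic hierarchy. arXiv:1302.7069, 2013.
6. Z. Gao. The teaching complexity of erasing pattern languages with bounded variable frequency. arXiv:1905.07737, 2019.
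7. M. Geilke and S. Zilles. Learning relational patterns. In *ALT*, 2011.
8. E.M. Gold. Language identification in the limit. *Inform. Control*, 10:447–474, 1967.
9. K. Hashiguchi. Limitedness theorem on finite automata with distance functions. *J. Comput. Syst. Sci.*, 24:233–244, 1982.
10. G. Higman. Ordering by divisibility in abstract algebras. *Proc. London Math. Soc.*, 2:326–336, 1952.
11. J.E. Hopcroft and J.D. Ullman. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979.
12. S. Jain, Q. Luo, and F. Stephan. Learnability of automatic classes. *J. Comput. Syst. Sci.*, 78:1910–1927, 2012.
13. T. Jiang, A. Salomaa, K. Salomaa, and S. Yu. Decision problems for patterns. *J. Comput. Syst. Sci.*, 50:53–63, 1995.
14. J. Karhumäki and L.P. Lisovik. The equivalence problem of finite substitutions on $ab^*c$, with applications. *Int. J. Found. Comput. Sci.*, 14:699–710, 2003.
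15. J. Karhumäki and A. Saarela. The unique decipherability in the monoid of regular languages is undecidable. *Fundam. Inform.*, 110:197–200, 2011.
16. T. Koshiba. Typed pattern languages and their learnability. In *EuroCOLT*, pages 367–379, 1995.
17. M.L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
18. S.M. Mousawi and S. Zilles. Positive characteristic sets for relational pattern languages. arXiv:2511.12039, 2025.
19. S.M. Mousawi and S. Zilles. Learning erasing equal-length relational pattern languages in the limit from positive data over binary alphabets. arXiv:2610.39156, 2026.
20. D. Nowotka and M. Wiedenhöft. The equivalence problem of E-pattern languages with regular constraints is undecidable. arXiv:2411.07275, 2024.
21. D. Reidenbach. Discontinuities in pattern inference. *Theor. Comput. Sci.*, 397:166–193, 2008.
22. M. Sato and T. Moriyama. Inductive inference of length-bounded EFS's from positive data. Technical report, University of Osaka Prefecture, 1994.
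23. T. Shinohara. Polynomial time inference of extended regular pattern languages. In *RIMS Symposium on Software Science and Engineering*, pages 115–127, 1982.
24. R.I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.
25. K. Wright. Inductive identification of pattern languages with restricted substitutions. In *COLT*, pages 111–121, 1990.
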